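# Counting the Semidefinite Duals of a Class of Robust Vector Polynomial Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper is concerned with the sum of squares dual that Sun, Tan and Teo attach to a robust vector SOS-convex polynomial problem with spectrahedral uncertainty. That dual is bilinear. We ask how many semidefinite programs, of any form and size, are needed in its place to keep weak duality and to obtain strong duality up to a factor $1+\varepsilon$. The uncertainty sets are assumed compact, and the objectives globally nonnegative in every scenario. Consider unconstrained problems with a fixed number $p\ge2$ of objectives of even degree $d$ in $n\ge p-1$ variables. For small $\varepsilon$, the worst-case number is at least of order $(nd/\sqrt\varepsilon)^{p-1}$ and at most of order $(nd\log d/\sqrt\varepsilon)^{p-1}$. The upper bound depends neither on the coefficients nor on the uncertainty sets of the objectives. Affine constraints over polytopes with $M$ vertices in total multiply it by $2^M$, and a bi-objective example needs at least $2^{M/2-1}$ programs. Finally, the number is finite for all data if and only if the uncertainty sets of the constraints are polytopes.

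**Keywords** SOS-convex polynomial optimization · Robust optimization · Vector duality · Approximate Pareto sets

**Mathematics Subject Classification** 90C22 · 90C29 · 90C46

## 1 Introduction

SOS-convex polynomials [1, 14] are polynomials whose convexity is certified by a sum of squares. They include convex quadratic functions and sums of even powers of affine functions. Under a constraint qualification, a scalar problem with such data has an exact semidefinite dual. This remains true in robust optimization [3] for several common uncertainty sets [16].

Recently, these results have been carried over to several objectives. Optimality conditions and duality for spectrahedral uncertainty in the constraints are obtained by Chuong [7]. Uncertain objectives are added by Sun, Tan and Teo [24], who prove weak and strong duality for a sum of squares dual and state that this dual is a semidefinite linear programming problem. However, its constraints contain products of the weights and the dual objective values, as the last matrix constraint system in [24, Example 4.1] shows. It becomes a semidefinite program once the weights are fixed. Two-stage problems are likewise treated one weight vector at a time in [17].

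On the other hand, there is an extensive theory of multiplicative approximation of Pareto fronts. If the objective values lie in $[1/R,R]$, then $O((\log R/\varepsilon)^{p-1})$ solutions approximate the front within a factor $1+\varepsilon$ [22]. Approximation by weighted sums is studied in [9, 12, 13], where the bounds again involve a range or a ratio of objective values. For maximization over a compact convex set of outcomes, the dependence on the range is removed in [8]. For minimization, convexity alone cannot remove it, as the front $\omega_1\omega_2=1$ shows.

These results leave open how far the semidefinite duality proposed in [24] can be realized. Its objectives have arbitrary coefficients and may vanish, so no bound on the range is available.

We therefore study the least number $N(\varepsilon)$ of convex programs which satisfy weak duality and together reach every robust weakly efficient value up to a factor $1+\varepsilon$. We assume that the uncertainty sets are compact and that the objectives are nonnegative on $\mathbb R^n$ in every scenario. With positive constants $c,C,\varepsilon_0$ depending only on $p$, our results are as follows.

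* For $n\ge p-1$, even $d$ and $\varepsilon\le\varepsilon_0$, some unconstrained problem has $N(\varepsilon)\ge c(nd/\sqrt\varepsilon)^{p-1}$ (Theorem 3.1).
* If the constraints are affine, with polytopal uncertainty sets having $M$ vertices in total, then $N(\varepsilon)\le C2^M(nd\log d/\sqrt\varepsilon)^{p-1}$ for $\varepsilon\le1$ (Theorem 4.2). Exponential growth in $M$ is unavoidable (Theorem 3.2).
* Polytopal uncertainty in the constraints always gives $N(\varepsilon)<\infty$. For every other compact spectrahedron, a single uncertain affine constraint can give $N(\varepsilon)=\infty$ for all $\varepsilon>0$ (Theorems 3.3 and 4.1).

The bounds in Theorems 3.1 and 4.2 also hold for the size of approximate Pareto sets, with $\varepsilon$ in place of $\sqrt\varepsilon$. Thus, for unconstrained problems of this class, $\log R$ in [22] can be replaced by $nd\log d$. The robust objectives covered include the squares of all polyhedral norms, and no factor $\log n$ is lost.

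Section 2 describes the problem and its duals. The lower bounds are proved in Sect. 3 and the upper bounds in Sect. 4. Section 5 lists some remaining questions.

## 2 Preliminaries

We use standard convex analysis from [23]. Vector inequalities are componentwise, and $\omega<\omega'$ means strict inequality in every component. We write $[p]=\{1,\dots,p\}$, $\Delta$ for the unit simplex in $\mathbb R^p$, and $\operatorname{co}$ for the convex hull. The set of sums of squares of degree at most $d$ is $\Sigma_d^2[x]$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

**Definition 2.1** [1, 14] A polynomial $f$ is *SOS-convex* if $f(x)-f(y)-\nabla f(y)^\top(x-y)$ is a sum of squares in $(x,y)$.

Let
$$\mathcal U_i=\Big\{u: A_i^0+\sum_r u^rA_i^r\succeq0\Big\},\qquad \mathcal V_j=\Big\{v: B_j^0+\sum_l v^lB_j^l\succeq0\Big\}$$
be nonempty compact spectrahedra. Put $f_i(x,u)=f_i^0(x)+\sum_ru^rf_i^r(x)$ and $g_j(x,v)=g_j^0(x)+\sum_lv^lg_j^l(x)$, where all polynomials have degree at most an even number $d\ge2$. We assume that $f_i(\cdot,u)$ and $g_j(\cdot,v)$ are SOS-convex for $u\in\mathcal U_i$ and $v\in\mathcal V_j$. The problem of [24] is
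$$\text{(UP)}\qquad\min_{x\in\mathbb R^n}\{(f_1(x,u_1),\dots,f_p(x,u_p)) : g_j(x,v_j)\le0,\ j=1,\dots,m\},$$
where we allow $m=0$. Set
$$F_i(x)=\max_{u\in\mathcal U_i}f_i(x,u),\qquad \mathcal F=\{x: g_j(x,v)\le0\ \text{ for all } v\in\mathcal V_j \text{ and all } j\},$$
and $F=(F_1,\dots,F_p)$. A point $\bar x\in\mathcal F$ is *robust weakly efficient* if no $x\in\mathcal F$ has $F(x)<F(\bar x)$. Unless stated otherwise, $p\ge2$, $\mathcal F\ne\emptyset$, and
$$f_i(x,u)\ge0\quad\text{for all } x\in\mathbb R^n,\ u\in\mathcal U_i,\ i\in[p].\tag{H}$$

The dual (RD) of [24] maximizes the vector $\omega\in\mathbb R^p$ subject to $(\alpha_i^0)_i\in\Delta$, $\lambda_j^0\ge0$ and
$$\sum_i\Big(\alpha_i^0f_i^0+\sum_r\alpha_i^rf_i^r\Big)+\sum_j\Big(\lambda_j^0g_j^0+\sum_l\lambda_j^lg_j^l\Big)-\sum_i\alpha_i^0\omega_i\in\Sigma_d^2[x],$$
$$\alpha_i^0A_i^0+\sum_r\alpha_i^rA_i^r\succeq0,\qquad\lambda_j^0B_j^0+\sum_l\lambda_j^lB_j^l\succeq0\qquad\text{for all } i,j.$$
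Fixing $(\alpha_i^0)_i=\alpha\in\Delta$ gives a semidefinite program $(\mathrm{RD}_\alpha)$. We denote the set of its feasible vectors $\omega$ by $D(\alpha)$.

The constraint qualification (RCCCQ) [15, 24] requires
$$\bigcup_{\lambda_j\ge0,\ v_j\in\mathcal V_j}\operatorname{epi}\Big(\sum_j\lambda_jg_j(\cdot,v_j)\Big)^*$$
to be a closed convex cone. It holds if there is a robust Slater point [24, Remark 3.1]. It also holds if the $g_j$ are affine in $x$ and the $\mathcal V_j$ are polytopes, because the cone is then finitely generated.

**Lemma 2.1** [24, Theorem 3.1] *Let $p\ge1$ and let (RCCCQ) hold. A point $\bar x\in\mathcal F$ is robust weakly efficient if and only if $F(\bar x)\in D(\alpha)$ for some $\alpha\in\Delta$.*

The values of a semidefinite program with a linear vector objective form a convex set. Our lower bounds use only this property.

**Definition 2.2** A *convex dual* of (UP) is a nonempty convex set $D\subseteq\mathbb R^p$ satisfying weak duality, that is, there are no $x\in\mathcal F$ and $\omega\in D$ with $F(x)<\omega$. Let $\varepsilon>0$.

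(i) $N(\varepsilon)$ is the least number of convex duals such that, for every robust weakly efficient $\bar x$, one of them contains some $\omega$ with $F(\bar x)\le(1+\varepsilon)\omega$.

(ii) $P(\varepsilon)$ is the least size of a set $X\subseteq\mathcal F$ such that every $x\in\mathcal F$ has some $x'\in X$ with $F(x')\le(1+\varepsilon)F(x)$.

**Example 2.1** Let $F(x)=(x^2,(x-1)^2)$ on $\mathbb R$. The values $(0,1)$ and $(1,0)$ are efficient, and their midpoint is $2F(1/2)$. Hence no single convex dual satisfies strong duality, even up to a factor less than $2$.

The next lemma adapts the Frank–Wolfe type theorem of [2].

**Lemma 2.2** *Let $p\ge 1$ and let all $\mathcal V_j$ be polytopes. For every nonempty $S\subseteq[p]$, the set $\{(F_i(x))_{i\in S}:x\in\mathcal F\}+\mathbb R^S_+$ is closed.*

*Proof* The set $\mathcal F$ is defined by finitely many convex polynomial inequalities. So it suffices to show that $\{b:h(x)\le b\text{ for some }x\}$ is closed whenever each component of $h=(h_1,\dots,h_r)$ is a convex polynomial or one of the $F_i$. We use induction on $r$.

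Let $\xi$ be a common recession direction of the $h_j$. If $h_j$ is a polynomial, then $t\mapsto h_j(x+t\xi)$ is a convex nonincreasing polynomial. It is therefore affine, and its slope is the value of the recession function at $\xi$, which does not depend on $x$. If $h_j=F_i$, then by (H) each $f_i(x+t\xi,u)$ is bounded for $t\ge0$, and hence constant in $t$.

If some slopes are negative, the corresponding inequalities can be satisfied by moving along $\xi$, without changing the other functions. They can then be deleted, and induction applies. Otherwise, the common recession directions form a subspace along which $h$ is constant. On its orthogonal complement the sets $\{h\le b\}$ are compact, and closedness follows. □

For $\alpha\in\mathbb R^p_+\setminus\{0\}$, put
$$\varphi(\alpha)=\inf_{x\in\mathcal F}\alpha^\top F(x),\qquad H(\alpha)=\{\omega:\alpha^\top\omega\le\varphi(\alpha)\}.$$

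**Proposition 2.1** (i) *Every $H(\alpha)$ is a convex dual, and every convex dual lies in some $H(\alpha)$.*

(ii) *For $\alpha\in\Delta$ we have $D(\alpha)\subseteq H(\alpha)$. If all $\mathcal V_j$ are polytopes and (RCCCQ) holds, then equality holds, so $N(\varepsilon)$ is attained by programs of the form $(\mathrm{RD}_\alpha)$.*

*Proof* (i) If $x\in\mathcal F$ and $F(x)<\omega$, then $\varphi(\alpha)<\alpha^\top\omega$. This proves the first claim. For the second, separate the convex dual from the open convex set $F(\mathcal F)+\operatorname{int}\mathbb R^p_+$.

(ii) Since the uncertainty sets are compact, the matrix inequalities give $\alpha_i^r=\alpha_iu_i^r$ and $\lambda_j^l=\lambda_j^0v_j^l$ for some $u_i\in\mathcal U_i$ and $v_j\in\mathcal V_j$. Evaluating the sum of squares on $\mathcal F$ yields $\alpha^\top\omega\le\varphi(\alpha)$.

For the converse, consider the single objective $\sum_i\alpha_if_i(x,u_i)$ with uncertainty set $\prod_i\mathcal U_i$. Its robust minimum $\varphi(\alpha)$ is attained, by Lemma 2.2. Lemma 2.1 with one objective provides $u_i$, $v_j$ and $\lambda_j^0\ge0$ with
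$$\sum_i\alpha_if_i(\cdot,u_i)+\sum_j\lambda_j^0g_j(\cdot,v_j)-\varphi(\alpha)\in\Sigma_d^2[x].$$
Adding the constant $\varphi(\alpha)-\alpha^\top\omega\ge0$ shows that $H(\alpha)\subseteq D(\alpha)$. □

## 3 Lower Bounds on the Number of Convex Duals

All bounds on $N(\varepsilon)$ in this section rest on a midpoint argument, of the kind used for mixed-integer convex representability in [20].

**Lemma 3.1** *Let $x^1,\dots,x^N$ be robust weakly efficient.*

(i) *Suppose that for all $a\ne b$ some $x\in\mathcal F$ satisfies $(1+\varepsilon)F(x)<\frac12(F(x^a)+F(x^b))$. Then $N(\varepsilon)\ge N$.*

(ii) *Suppose that $p=2$ and that, for all $l<N$,*
$$F_1(x^{l+1})>2(1+\varepsilon)F_1(x^l),\qquad F_2(x^l)>2(1+\varepsilon)F_2(x^{l+1}).$$
*Then $N(\varepsilon)\ge N/2$.*

*Proof* If one convex dual served both $x^a$ and $x^b$, the midpoint of the two dual values would be strictly larger than $F(x)$. This contradicts weak duality and proves (i). For (ii), apply (i) to the points with odd index, using $x=x^{a+1}$ for $a<b$. □

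We begin with problems that have neither constraints nor uncertainty.

**Theorem 3.1** *For each $p\ge2$ there are $c,\varepsilon_0>0$ with the following property. Let $n\ge p-1$, let $d\ge2$ be even, and let $0<\varepsilon\le\varepsilon_0$. Then some unconstrained problem, whose objectives are sums of $d$-th powers of affine functions, satisfies*
$$N(\varepsilon)\ge c\Big(\frac{nd}{\sqrt\varepsilon}\Big)^{p-1},\qquad P(\varepsilon)\ge c\Big(\frac{nd}{\varepsilon}\Big)^{p-1}.$$

*Proof* Choose distinct real numbers $\xi_{ij}$ for $i\in[p]$ and $0\le j\le n$. Let $\ell_{ij}(x)$ be the value at $\xi_{ij}$ of the monic polynomial $\xi^n+\sum_{l=1}^nx_l\xi^{l-1}$. By Lagrange interpolation, any $n$ of these affine functions can take arbitrary values. Any $n+1$ of them satisfy an identity $\sum c_{ij}\ell_{ij}=1$ with all coefficients nonzero. For a large number $R$, put
$$F_i(x)=\sum_{j=0}^n\big(R^{-j}\ell_{ij}(x)\big)^d.$$
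These polynomials are nonnegative, SOS-convex and coercive. Below, $O(\cdot)$ and $o(\cdot)$ refer to $R\to\infty$ with all other data fixed.

Let $\mathcal K$ be the set of $k\in\mathbb Z^p_+$ with $\sum_ik_i=n+1-p$. Then $|\mathcal K|=\binom n{p-1}\ge cn^{p-1}$. For $k\in\mathcal K$, take the identity among the $n+1$ functions $\ell_{ij}$ with $j\le k_i$. Let $c_i^k$ be the absolute value of the coefficient of $\ell_{ik_i}$, and set
$$t_i^k(x)=c_i^kR^{k_i}F_i(x)^{1/d}.$$
Since $|\ell_{ij}|\le R^jF_i^{1/d}$, the identity gives, uniformly in $x$,
$$\sum_it_i^k(x)\ge1-O(1/R).\tag{1}$$

Let $t\in\Delta$ be positive. There is a point $x$, independent of $R$, with $\ell_{ij}(x)=0$ for $j<k_i$ and $c_i^k|\ell_{ik_i}(x)|=t_i$. For this point, $t^k(x)\to t$. By coercivity there is an efficient point $x^{k,t}$ with $F(x^{k,t})\le F(x)$. By (1), also $t^k(x^{k,t})\to t$. That is,
$$F_i(x^{k,t})=(1+o(1))\,(t_i/c_i^k)^dR^{-dk_i}.\tag{2}$$
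For an integer $q\ge4p$, let
$$\Delta_q=\{t\in\Delta: qt\in\mathbb Z^p,\ t_i\ge1/(2p)\text{ for all }i\}.$$
This set has at least $cq^{p-1}$ elements.

*The bound on $N(\varepsilon)$.* Take $q=\lfloor d/(9\sqrt{p\varepsilon})\rfloor$. If $\varepsilon_0$ is small, then $q\ge\max\{d,4p\}$. We check Lemma 3.1(i) for two distinct pairs $(k,t),(k',t')\in\mathcal K\times\Delta_q$.

Suppose that $k\ne k'$, and put $l_i=\min\{k_i,k_i'\}$. Then $\sum_i(l_i+1)\le n$, so some $x$ satisfies $\ell_{ij}(x)=0$ for all $i$ and all $j\le l_i$. Hence $F_i(x)=O(R^{-d(l_i+1)})$. By (2), the $i$-th coordinate of the midpoint has order $R^{-dl_i}$, so the required inequality holds for large $R$.

Suppose that $k=k'$. Put
$$\bar t_i=\frac{t_i+t_i'}2,\qquad r_i=\Big(\frac{t_i^d+t_i'^d}2\Big)^{1/d}\ge\bar t_i,\qquad\sigma=\sum_ir_i.$$
For some $i$ we have $|t_i-t_i'|\ge1/q$. For this $i$, the binomial formula gives $r_i^d\ge\bar t_i^{\,d}\,(1+d^2/(16q^2))$. Therefore
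$$\sigma^d\ge1+d(r_i-\bar t_i)\ge1+\bar t_i\log\Big(1+\frac{d^2}{16q^2}\Big)\ge1+\frac{d^2}{64pq^2}>1+\varepsilon.$$
By (2), each coordinate of $F(x^{k,r/\sigma})$ is $(1+o(1))\sigma^{-d}$ times that of the midpoint. Again the required inequality holds for large $R$. There are finitely many pairs, so $N(\varepsilon)\ge|\mathcal K||\Delta_q|$ for large $R$.

*The bound on $P(\varepsilon)$.* Now take $q=\lfloor d/\varepsilon\rfloor$, so that $(1+\varepsilon)^{1/d}\le1+1/q$. Suppose that $F(x)/(1+\varepsilon)$ lies below both $F(x^{k,t})$ and $F(x^{k',t'})$, for two distinct pairs. If $k=k'$, then $\sum_i\min\{t_i,t_i'\}\le1-1/q$. If $k\ne k'$, then some $i$ has $k_i'>k_i$, so $t_i^k(x)=O(1/R)$, while $t_i\ge1/q$. In both cases
$$\sum_it_i^k(x)\le(1+1/q)(1-1/q)+o(1),$$
which contradicts (1) for large $R$. Thus $P(\varepsilon)\ge|\mathcal K||\Delta_q|$. □

Next, we add one uncertain affine constraint. The construction applies the reflection technique of [4, 18] to a hyperbola.

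**Theorem 3.2** *For every $n\ge1$ and $\varepsilon>0$, there is a problem with $p=d=2$ and $N(\varepsilon)\ge2^{n-1}$ that has a single constraint, affine in $x$, whose uncertainty set is a simplex with $2n$ vertices.*

*Proof* Choose $R>0$ with $R^2>2(1+\varepsilon)$ and put $\gamma_l=R^{2^l-1}$. Define affine functions of $x\in\mathbb R^n$ by
$$a_0=b_0=1,\qquad a_l=x_l,\qquad b_l=b_{l-1}-(a_l-a_{l-1})/\gamma_l.$$
Impose the $2n$ inequalities $a_{l-1}\le a_l\le\gamma_lb_{l-1}$ for $l=1,\dots,n$. Their convex combinations form one robust constraint over a simplex. Let $F=(a_n^2,b_n^2)$.

For feasible $x$, the point $(a_l,b_l)$ lies on the segment from $(a_{l-1},b_{l-1})$ to $(\gamma_lb_{l-1},a_{l-1}/\gamma_l)$. By induction, it lies in the convex set $\{a>0,\ ab\ge1\}$. Hence $F_1F_2\ge1$ on $\mathcal F$.

If $(a_{l-1},b_{l-1})=(R^j,R^{-j})$ with $0\le j<2^{l-1}$, then both endpoints of the segment are allowed. They have the same form, with exponents $j$ and $2^l-1-j$. So $F$ takes all the values $(R^{2j},R^{-2j})$ with $0\le j<2^n$. These values are efficient, and Lemma 3.1(ii) applies. □

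The coefficients in this example are doubly exponential in $n$. If the uncertainty set is not a polytope, one fixed instance in the plane already defeats every finite family.

**Theorem 3.3** *Let $\mathcal V$ be a nonempty compact spectrahedron that is not a polytope. There is a problem in $\mathbb R^2$ with $F(x)=(x_1^2,x_2^2)$ and one constraint, affine in $x$ and with uncertainty set $\mathcal V$, which has a robust Slater point and satisfies $N(\varepsilon)=\infty$ for every $\varepsilon>0$.*

*Proof* By a theorem of Klee [19], a bounded convex set all of whose two-dimensional projections are polygons is a polytope. So some planar projection $\mathcal V'$ of $\mathcal V$ is not a polygon. Since $\mathcal V'$ is semialgebraic, its boundary contains a smooth open arc with no segment in it. Choose affine coordinates $(w_1,w_2)$ in which this arc passes through $0$ with tangent line $w_2=0$, and $\mathcal V'\subseteq\{w_2\ge0\}$. The tangent line meets $\mathcal V'$ only at $0$.

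Put $h(t)=\max_{w\in\mathcal V'}(w_1-tw_2)$. This function is nonincreasing. It is positive by tangency, and it tends to $0$ as $t\to\infty$ by compactness. Regard $w_1,w_2$ as affine functions of $v\in\mathcal V$ and let
$$g(x,v)=w_1(v)-w_2(v)x_1-x_2.$$
Then $\mathcal F=\{x:x_2\ge h(x_1)\}$, and every $x$ with $x_2>h(x_1)$ is a Slater point. The points $(t,h(t))$ with $t>0$ are robust weakly efficient. Along them $F_1\to\infty$ and $0<F_2\to0$. So they contain arbitrarily long sequences as in Lemma 3.1(ii). □

**Example 3.1** For the unit disk, take $g(x,v)=v^1-(1+v^2)x_1-x_2$. Then $h(t)=\sqrt{1+t^2}-t$. This problem satisfies (RCCCQ), and yet no finite family of semidefinite duals achieves any approximation factor.

The same function shows that (H) cannot be weakened to $F\ge0$ in the next section. Take the unconstrained problem on $\mathbb R$ with $f_1=x^2$ and $f_2(x,u)=u^1-(1+u^2)x$, where $u=(u^1,u^2)$ ranges over the disk. Then $F=(x^2,h(x))\ge0$. Lemma 3.1 uses only $F\ge0$, so $N(\varepsilon)=\infty$.

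## 4 Upper Bounds on the Number of Semidefinite Duals

In this section, we show that Theorem 3.3 cannot be extended to polytopes and that Theorem 3.1 is sharp up to a power of $\log d$.

Following [11], call a nonempty closed convex set $K\subseteq\mathbb R^q_+$ *blocking* if $K+\mathbb R^q_+=K$ and $0\notin K$. Its blocker is
$$K^\flat=\{b\in\mathbb R^q_+:a^\top b\ge1\text{ for all }a\in K\}.$$
By separation, $K^\flat$ is blocking and $K^{\flat\flat}=K$. For (UP), put
$$\mathcal P=F(\mathcal F)+\mathbb R^p_+,\qquad W=\{\alpha\in\mathbb R^p_+:\alpha^\top F(x)\ge1\text{ for all }x\in\mathcal F\}.$$

**Lemma 4.1** *If $\mathcal A\subseteq W$ is finite and $(1+\varepsilon)W\subseteq\operatorname{co}\mathcal A+\mathbb R^p_+$, then $N(\varepsilon)\le|\mathcal A|+p$.*

*Proof* Let $\bar x$ be robust weakly efficient. By separation, $\alpha^\top F(\bar x)=\varphi(\alpha)$ for some nonzero $\alpha\ge0$. If this value is $0$, then some $F_i(\bar x)$ vanishes, and $F(\bar x)\in H(e_i)$, where $e_i$ is the $i$-th unit vector. Otherwise, scale $\alpha$ so that the value is $1$. Then $\alpha\in W$, so some $a\in\mathcal A$ has $a^\top F(\bar x)\le1+\varepsilon$. Hence $F(\bar x)/(1+\varepsilon)\in H(a)$. □

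**Theorem 4.1** *If (H) holds and all $\mathcal V_j$ are polytopes, then $N(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*Proof* Let $a$ lie in the closure of $W$ in the compact space $[0,\infty]^p$. Put $S=\{i:a_i>0\}$ and $T=\{i:a_i=\infty\}$. For $r\in\mathbb N$, define $\alpha^r$ by $\alpha_i^r=r$ for $i\in T$ and $\alpha_i^r=(1+\varepsilon/2)a_i$ otherwise.

We claim that $\alpha^r\in W$ for some $r$. If not, there are $x^r\in\mathcal F$ with $(\alpha^r)^\top F(x^r)<1$. The vectors $(F_i(x^r))_{i\in S}$ are bounded. Applying Lemma 2.2 to a cluster point gives $x\in\mathcal F$ with $F_i(x)=0$ for $i\in T$ and $\sum_{i\notin T}a_iF_i(x)<1$. (If $S=\emptyset$, any $x\in\mathcal F$ will do.) Then $\beta^\top F(x)<1$ for $\beta\in W$ close to $a$, a contradiction.

The set $\{\beta:(1+\varepsilon)\beta\ge\alpha^r\}$ is a neighborhood of $a$. Finitely many such neighborhoods cover $W$, and Lemma 4.1 applies. □

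Combining this with Theorem 3.3, where any further constraints are taken to be $g_j=-1$, we obtain the following characterization.

**Corollary 4.1** *Fix nonempty compact spectrahedra $\mathcal V_1,\dots,\mathcal V_m$ and $\varepsilon>0$. Then $N(\varepsilon)$ is finite for all feasible problems (UP) that have these constraint uncertainty sets and satisfy (H) if and only if every $\mathcal V_j$ is a polytope.*

For the quantitative bound we use two classical inequalities for a univariate polynomial $\pi$ of degree at most $d$; see [5].

* (Markov) If $0\le\pi\le b$ on $[0,1]$, then $|\pi'(0)|\le d^2b$.
* (Chebyshev) If $|\pi|\le b$ on $[-1,1]$, then $|\pi(t)|\le(2|t|)^db$ for $|t|\ge1$.

**Lemma 4.2** *Let $a,b>0$, $F_i(x)\le a$ and $y\in\partial F_i(x)$. If $F_i(z)\le b$ and $F_i(z')\le b$, then*
$$|y^\top(z-z')|\le4d^2a\max\{b/a,\ (b/a)^{1/d}\}.$$

*Proof* The vector $y$ is a convex combination of gradients $\nabla_xf_i(x,u)$. By (H), convexity and Markov's inequality on the segment from $x$ to $w$,
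$$|y^\top(w-x)|\le d^2\max\{a,F_i(w)\}\qquad\text{for all }w.\tag{3}$$
If $b\ge2^{-d}a$, apply (3) to $z$ and $z'$. Otherwise, let $t=\frac12(a/b)^{1/d}>1$ and $w_\pm=\frac12(z+z')\pm\frac t2(z-z')$. Chebyshev's inequality, applied in each scenario, gives $F_i(w_\pm)\le a$. Now (3) yields $t|y^\top(z-z')|\le2d^2a$. □

Let $0<\delta\le1$. Call $s\in\mathbb R^p$ *$\delta$-balanced* if $\sum_ie^{-s_i}F_i$ has minimum value $1$ on $\mathbb R^n$, attained at a point $x^s$ with $e^{-s_i}F_i(x^s)\ge\delta$ for all $i$. These are the logarithmic scales at which all objectives compete.

The next proposition is the main step. It labels the balanced scales by leverage scores, which appear in ridge regression as effective degrees of freedom. Charging the turns of a path to a quantity that can change only boundedly often is an idea from [25]. The $F_i$ need not be close to quadratic functions, so the quadratic forms that define the scores are built from subgradients at the balanced scales themselves.

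**Proposition 4.1** *The $\delta$-balanced vectors can be covered by $C\,(nd\log(2d/\delta))^{p-1}$ unit cubes.*

*Proof* Let $L=C_0\log(2d/\delta)\ge\log(4p)$, where $C_0$ depends only on $p$ and is fixed in Step 3. Put $D=\lceil8pdL\rceil+1$ and $\eta=(4d)^{1-p}$. Throughout this proof, $\|\cdot\|$ is the maximum norm.

For each balanced $s$, choose $k$ with $e^{-s_k}F_k(x^s)\ge1/p$. If $s'$ is also balanced, then
$$s_i'-s_i\ge-\tfrac1{2p}\ \text{ for all } i\ne k\quad\Longrightarrow\quad s_k'-s_k\le\log(4p).\tag{4}$$
Indeed, $1\le\sum_ie^{-s_i'}F_i(x^s)\le(1-\frac1p)e^{1/(2p)}+e^{s_k-s_k'}\le1-\frac1{4p}+e^{s_k-s_k'}$.

The *cell* of $s$ consists of $k$ and the integers $\lfloor2ps_i\rfloor$ for $i\ne k$. Its *color* consists of $k$ and the residues of these integers modulo $D$. There are at most $pD^{p-1}$ colors. By (4), the balanced vectors of one cell are covered by $C$ unit cubes. It therefore suffices to show that $|\Omega|\le Cn^{p-1}$ for every finite set $\Omega$ of balanced vectors with one color and distinct cells.

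For distinct $s,s'\in\Omega$ and $i\ne k$, the distance $|s_i-s_i'|$ is either less than $1/(2p)$ or at least $4dL$. The second case occurs for some $i$.

*Step 1: a gap between coordinates.* Let $s,s'\in\Omega$ be distinct and let $r=s'-s$. We claim that, after possibly interchanging $s$ and $s'$, there are $\tau\ge\max\{L,\eta\|r\|\}$ and a partition of $[p]$ into nonempty sets $I,J$ such that
$$r_i\le\tau\quad(i\in I),\qquad r_j\ge4d\tau\quad(j\in J).\tag{5}$$

Suppose that $\eta\|r\|\ge L$. We may assume $\max_ir_i=\|r\|$. Since both minimum values equal $1$, some $r_i$ is nonpositive. Thus at most $p-2$ coordinates lie in $(0,\|r\|)$. One of the $p-1$ intervals
$$\big((4d)^{-l}\|r\|,\ (4d)^{1-l}\|r\|\big),\qquad l=1,\dots,p-1,$$
therefore contains no coordinate. Take its left endpoint as $\tau$.

Suppose that $\eta\|r\|<L$, and take $\tau=L$. We may assume $r_k\le0$. If some $r_j\ge4dL$, then (5) holds. Otherwise, interchange $s$ and $s'$. Now $r_i>-1/(2p)$ for all $i\ne k$, and some $r_j\ge4dL$. By (4), $r_k\le L$, so (5) holds again.

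*Step 2: quadratic forms.* For $s\in\Omega$, choose $y_i^s\in e^{-s_i}\partial F_i(x^s)$ with $\sum_iy_i^s=0$. Let $z_i$ minimize $F_i$ among the points $x^s$, $s\in\Omega$. Define
$$\ell_i^s(x)=(y_i^s)^\top(x-z_i)+e^{-s_i}F_i(z_i),\qquad\rho(\xi)=\max\{\xi,\xi/d\}.$$
The subgradient inequality and Lemma 4.2, with $a=e^{t_i}$ and $b=e^{s_i}$, give
$$\ell_i^s(x^s)\ge\delta,\qquad|\ell_i^t(x^s)|\le5d^2e^{\rho(s_i-t_i)}\qquad(s,t\in\Omega).\tag{6}$$
Identify affine functions with vectors in $\mathbb R^{n+1}$ acting on $\hat x=(x,1)$. For $\gamma>0$, define the positive definite matrices
$$\hat Q_i^s=\gamma e^{-2\rho(s_i)}I_{n+1}+\sum_{t\in\Omega}e^{-\eta\|s-t\|-2\rho(s_i-t_i)}\,\ell_i^t(\ell_i^t)^\top.$$
Points of $\Omega$ are at distance at least $1$ from each other, so $\sum_te^{-\eta\|s-t\|}\le C\eta^{-p}$. If $\gamma$ is small enough, then for all $s\in\Omega$,
$$\hat Q_i^s\succeq\ell_i^s(\ell_i^s)^\top,\qquad\sum_i(\hat x^s)^\top\hat Q_i^s\hat x^s\le\Gamma:=Cd^4\eta^{-p}.\tag{7}$$
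Here we used (6). The number $\Gamma\ge1$ does not depend on $n$ or $C_0$.

Let $Q_i^s$ be the direct sum of $\hat Q_i^s$ and its upper left $n\times n$ block. The slopes of $\rho$ lie in $[1/d,1]$. Hence, in the situation of (5), a termwise comparison gives
$$Q_i^{s'}\succeq e^{-3\tau}Q_i^s\quad(i\in I),\qquad Q_j^{s'}\preceq e^{-7\tau}Q_j^s\quad(j\in J).\tag{8}$$

*Step 3: a moderate eigenvalue.* Put $\Lambda=(16p\Gamma/\delta^2)^2$. Since $\log\Lambda\le C\log(2d/\delta)$, we can fix $C_0$ so that $e^{4L}\ge3\Lambda^2$. A subscript $I$ or $J$ will denote a sum over that set. We claim that, for each $s\in\Omega$ and each partition into nonempty sets $I,J$, the matrix $(Q_I^s)^{-1}Q_J^s$ has an eigenvalue in $[1/\Lambda,\Lambda]$.

First, let $X,Y\succ0$ satisfy $pX\succeq aa^\top$ and $pY\succeq bb^\top$. Suppose that no eigenvalue $\mu_l$ of $X^{-1}Y$ lies in $[1/\Lambda,\Lambda]$. In coordinates where $X$ is the identity and $Y$ is diagonal, we have $\sum_la_l^2\le p$ and $\sum_lb_l^2/\mu_l\le p$. Thus
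$$|a^\top(X+Y)^{-1}b|\le p\max_l\frac{\sqrt{\mu_l}}{1+\mu_l}\le\frac{\delta^2}{16\Gamma}.\tag{9}$$

Suppose that the claim fails. Let $\hat G=\sum_i\hat Q_i^s$, with upper left $n\times n$ block $G$. The affine functions $\ell_I^s$ and $\ell_J^s$ have linear parts $y$ and $-y$, where $y=y_I^s$. By (7) and the Cauchy–Schwarz inequality, (9) applies to both direct summands. It gives
$$y^\top G^{-1}y\le\frac{\delta^2}{16\Gamma},\qquad|(\ell_I^s)^\top\hat G^{-1}\ell_J^s|\le\frac{\delta^2}{16\Gamma}.\tag{10}$$
Complete the square to write $\hat x^\top\hat G\hat x=(x-w)^\top G(x-w)+h_0$ with $h_0>0$. By (7) and (10), $h_0\le\Gamma$ and $|y^\top(x^s-w)|\le\delta/4$. By (6), both $\ell_I^s(w)$ and $\ell_J^s(w)$ are then at least $3\delta/4$. Block inversion yields
$$(\ell_I^s)^\top\hat G^{-1}\ell_J^s=-y^\top G^{-1}y+\frac{\ell_I^s(w)\,\ell_J^s(w)}{h_0}\ge\frac{\delta^2}{2\Gamma}.$$
This contradicts (10) and proves the claim.

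*Step 4: labels.* For $S\subseteq[p]$, let $Q_{i,S}^s=\Lambda Q_i^s$ if $i\in S$, and $Q_{i,S}^s=Q_i^s$ otherwise. Define
$$\kappa_i(s)=\sum_{S\subseteq[p]}\operatorname{tr}\Big(Q_{i,S}^s\Big(\sum_jQ_{j,S}^s\Big)^{-1}\Big).$$
Then $\kappa(s)\ge0$ and $\sum_i\kappa_i(s)=2^p(2n+1)$.

Consider the function
$$\Phi(X,Y)=\operatorname{tr}\big(X(X+Y)^{-1}\big)=\sum_l\frac1{1+\mu_l}.$$
It is invariant under common scaling and nonincreasing in $Y$. Since $\Phi(X,Y)+\Phi(Y,X)$ is constant, it is nondecreasing in $X$. Let $s,s'$ be as in (5). By (8), for every $S$,
$$\Phi(Q_{I,S}^{s'},Q_{J,S}^{s'})\ge\Phi(Q_{I,S}^s,e^{-4\tau}Q_{J,S}^s)\ge\Phi(Q_{I,S}^s,Q_{J,S}^s).$$
For $S=J$, Step 3 provides an eigenvalue $\mu\in[1,\Lambda^2]$. Its term is at most $1/2$ on the right and at least $3/4$ in the middle, and no other term is smaller in the middle. Summing over $S$ gives
$$\sum_{i\in I}\big(\kappa_i(s')-\kappa_i(s)\big)\ge\tfrac14.$$
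Thus the labels are at $\ell_1$-distance at least $1/4$ from each other. They lie in a $(p-1)$-dimensional simplex of diameter at most $Cn$, so $|\Omega|\le Cn^{p-1}$. □

It remains to pass from the balanced scales to the whole front. Let $K\subseteq\mathbb R^q_+$ be blocking, with $q\le p$. A *contact pair* is a pair $(a,b)\in K\times K^\flat$ with $a^\top b=1$. For $z\in\mathbb Z^q$, consider the box $E_z=\prod_i[e^{z_i},e^{z_i+1}]$. Let $\delta_z$ be the supremum of $\min_ia_ib_i$ over the contact pairs with $a\in E_z$, or $0$ if there are none. Put
$$T(K)=\sum_z\delta_z^{1/(2p)}.$$
For $K\subseteq\mathbb R^p_+$ and $S\subseteq[p]$, let $K_S=\{a\in\mathbb R^S_+:(a,0)\in K\}$.

The proof below combines a randomly shifted version of the geometric grid of [22] with the net argument of [6, 10], written in Minty's coordinates [21]. We also use the following result of [6]. A compact convex subset of the unit ball of $\mathbb R^r$ lies within distance $\varepsilon$ of the convex hull of $O_r(\varepsilon^{(1-r)/2})$ of its points.

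**Proposition 4.2** *Let $K\subseteq\mathbb R^p_+$ be blocking, $0<\varepsilon\le1$ and $T\ge1$. Suppose that $T(K_S)\le T$ whenever $|S|\ge2$ and $K_S\ne\emptyset$. Then there are $\mathcal A_1,\mathcal A_2\subseteq K$ with*
$$|\mathcal A_1|\le CT\varepsilon^{1-p},\qquad(1+\varepsilon)K\subseteq\mathcal A_1+\mathbb R^p_+,$$
$$|\mathcal A_2|\le CT\varepsilon^{(1-p)/2},\qquad(1+\varepsilon)K\subseteq\operatorname{co}\mathcal A_2+\mathbb R^p_+.$$

*Proof* It suffices to obtain the inclusions with $1+C\varepsilon$ in place of $1+\varepsilon$.

*Step 1: a shifted grid.* Let $\mathcal G=\{0\}\cup\{e^{\varepsilon l}:l\in\mathbb Z\}$, and choose $t$ uniformly in $[1,2]$. Let $\mathcal M_t$ be the set of minimal elements of the closed set $K\cap(\mathcal G/t)^p$. Rounding up and then passing to a minimal element shows that
$$e^\varepsilon K\subseteq\mathcal M_t+\mathbb R^p_+.\tag{11}$$
At most $p$ elements of $\mathcal M_t$ have a support of size one. Fix a support $S$ of size $q\ge2$ with $K_S\ne\emptyset$, and work in $\mathbb R^S$. Let $\nu_z$ be the number of elements of $\mathcal M_t$ with support $S$ that lie in $E_z$.

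For $a\ge0$, put $\psi(a)=\inf\{a^\top b:b\in(K_S)^\flat\}$. This function is concave, nondecreasing and positively homogeneous, and $K_S=\{\psi\ge1\}$. Its supergradients at $a>0$ are the points $b\in(K_S)^\flat$ with $a^\top b=\psi(a)$.

Let $g\in\mathcal G^S$, and suppose that $g/t$ is a minimal element lying in $E_z$ for some $t\in[1,2]$. Let $g^{(i)}$ be $g$ with its $i$-th coordinate multiplied by $e^{-\varepsilon}$. Every such $t$ satisfies $\max_i\psi(g^{(i)})<t\le\psi(g)$. Hence $1\le\psi(g)\le2e$, and the set of such $t$ has measure at most
$$h:=\min_i\big(\psi(g)-\psi(g^{(i)})\big)>0.$$

By concavity, dividing any one coordinate of $g$ by $e$ lowers $\psi$ by at least $h/(2\varepsilon)$. Put $\theta=h/(4q\varepsilon)$, and let $a$ maximize
$$\psi(a)-\theta\sum_ia_i/g_i\qquad\text{over } g/e\le a\le g.$$
The value at $g$ is $\psi(g)-q\theta$. At a point where some lower bound is active, the value is at most $\psi(g)-2q\theta$. So no lower bound is active at $a$, and there is a supergradient $b$ at $a$ with $b_i\ge\theta/g_i$ for all $i$.

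Since $1/e\le\psi(a)\le2e$, the contact pair $(a/\psi(a),b)$ has all coordinate products at least $\theta/(2e^2)$. Its first entry lies in a box $E_{z'}$ with $\|z'-z\|_\infty\le3$. Hence $h\le C\varepsilon\delta_z^+$, where $\delta_z^+$ is the maximum of $\delta_{z'}$ over these boxes.

At most $C\varepsilon^{-q}$ grid points $g$ can contribute to $\nu_z$. Consequently,
$$\mathbb E\nu_z\le C\varepsilon^{1-p}\delta_z^+,\qquad\Pr(\nu_z>0)\le(\mathbb E\nu_z)^{1/(2p)}\le C\varepsilon^{-1/2}(\delta_z^+)^{1/(2p)}.$$
Sum over $z$ and $S$, using $\delta_z^+\le1$. It follows that, for some $t$, the set $\mathcal M_t$ has at most $CT\varepsilon^{1-p}$ elements and meets at most $CT\varepsilon^{-1/2}$ boxes. Take $\mathcal A_1=\mathcal M_t$.

*Step 2: one box.* Fix a box $E=E_z\subseteq\mathbb R^S$ met by $\mathcal M_t$. Rescale the coordinates so that $E=[1,e]^q$, and put $\beta=\max\{\delta_z,\varepsilon\}$. We construct a set $\mathcal A_E\subseteq K_S$ with
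$$|\mathcal A_E|\le C\varepsilon^{(2-q)/2}\sqrt{\beta/\varepsilon},\qquad(1+q\varepsilon)(K_S\cap E)\subseteq\operatorname{co}\mathcal A_E+\mathbb R^S_+.\tag{12}$$

First apply [6] to the intersection of $K_S$ with each facet of $E$. Put the resulting $C\varepsilon^{(2-q)/2}$ points into $\mathcal A_E$.

Next, for each contact pair $(a,b)$ with $a\in E$, choose $j\ne k$ with $a_jb_j\le\beta$ and $a_kb_k\ge1/q$. Let $v=b/b_k$ and
$$\zeta_i=a_i-v_i\quad(i\ne j,k),\qquad\zeta_j=\sqrt\beta\,a_j-v_j/\sqrt\beta.$$
Then $|\zeta_i|\le C$ and $|\zeta_j|\le C\sqrt\beta$. Classify the pairs by $j$, $k$ and the integers $\lfloor\zeta_i/\sqrt\varepsilon\rfloor$, $i\ne k$. From each class, put the first entry of one pair into $\mathcal A_E$. This gives the size bound in (12).

If $(a,b)$ and $(a',b')$ lie in the same class, then $(a-a')^\top v'\ge0$ and $v_k=v_k'$. Therefore
$$(a'-a)^\top v\le-\sum_{i\ne k}(a_i'-a_i)(v_i'-v_i)\le\frac14\sum_{i\ne k}(\zeta_i'-\zeta_i)^2\le q\varepsilon.$$
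Since $b_k\le1$, we obtain $b^\top a'\le1+q\varepsilon$.

Now let $b\ge0$ be nonzero, and let $a$ minimize $b^\top a$ over $K_S\cap E$. If $a$ lies on a facet of $E$, some point of $\operatorname{co}\mathcal A_E$ is at most $(1+\varepsilon)a$. Otherwise $a$ is a minimizer over all of $K_S$, so $(a,b/(a^\top b))$ is a contact pair. In both cases, some $a'\in\mathcal A_E$ has $b^\top a'\le(1+q\varepsilon)b^\top a$. Separation gives the inclusion in (12).

Finally, let $\mathcal A_2$ consist of all the sets $\mathcal A_E$ and the elements of $\mathcal M_t$ with support of size one. The required inclusion follows from (11) and (12). Moreover,
$$|\mathcal A_2|\le p+C\varepsilon^{(2-p)/2}\Big(T\varepsilon^{-1/2}+\sum_{S,z}\sqrt{\delta_z/\varepsilon}\Big)\le CT\varepsilon^{(1-p)/2}.\qquad\square$$

We can now prove the upper bound.

**Theorem 4.2** *Assume (H). Let the $g_j$ be affine in $x$, and let the $\mathcal V_j$ be polytopes with $M$ vertices in total, where $M=0$ if there are no constraints. Then, for $0<\varepsilon\le1$,*
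$$N(\varepsilon)\le C\,2^M\Big(\frac{nd\log d}{\sqrt\varepsilon}\Big)^{p-1},\qquad P(\varepsilon)\le C\,2^M\Big(\frac{nd\log d}{\varepsilon}\Big)^{p-1},$$
*where $C$ depends only on $p$. The convex duals can be taken to be programs $(\mathrm{RD}_\alpha)$.*

*Proof* The set $\mathcal F$ is described by $M$ affine inequalities. In this proof we also allow it to have affine equations. By Lemma 2.2, $\mathcal P$ is closed. If $0\in\mathcal P$, then $P(\varepsilon)=1$ and $W=\emptyset$, so $N(\varepsilon)\le p$. Otherwise $\mathcal P$ is blocking and $W=\mathcal P^\flat$.

Let $(\omega,\alpha)\in\mathcal P\times W$ be a contact pair with $\alpha_i\omega_i\ge\delta>0$ for all $i$. Then $\omega=F(x)$ for a minimizer $x$ of $\alpha^\top F$ on $\mathcal F$. This point also minimizes $\alpha^\top F$ on the affine space defined by the equations and by the inequalities active at $x$. There are at most $2^M$ such spaces. Parametrize each of them by an affine map from $\mathbb R^n$. Then $(-\log\alpha_i)_i$ is $\delta$-balanced for one of the resulting unconstrained problems. Moreover, $|\log\omega_i+\log\alpha_i|\le\log(1/\delta)$.

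By Proposition 4.1, for both $K=W$ and $K=\mathcal P$, the number of $z$ with $\delta_z>2^{-l}$ is at most
$$C\,2^M\,l^p\,\big(nd(l+\log d)\big)^{p-1}\qquad(l\ge1).$$
Summing with the weights $2^{-(l-1)/(2p)}$ gives
$$T(K)\le C\,2^M(nd\log d)^{p-1}.$$

The same bound holds for the nonempty sections. Indeed, $W_S$ is the set $W$ of the problem with objectives $(F_i)_{i\in S}$. Likewise, $\mathcal P_S$ is the set $\mathcal P$ of these objectives on $\mathcal F\cap\{F_i=0\text{ for }i\notin S\}$. Each nonempty set $\{F_i=0\}$ is affine, because it is convex and a polynomial that vanishes on a segment vanishes on the whole line.

Proposition 4.2 for $K=W$, together with Lemma 4.1, bounds $N(\varepsilon)$. For $K=\mathcal P$, choose for each $a\in\mathcal A_1$ a point $x\in\mathcal F$ with $F(x)\le a$. This bounds $P(\varepsilon)$. The last assertion follows from Proposition 2.1(ii), since (RCCCQ) holds here. □

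**Corollary 4.2** *Fix $p\ge2$ and an even $d\ge2$. For $n\ge p-1$ and $0<\varepsilon\le\varepsilon_0$, the largest values of $N(\varepsilon)$ and $P(\varepsilon)$ over unconstrained problems satisfying (H) are $\Theta((n/\sqrt\varepsilon)^{p-1})$ and $\Theta((n/\varepsilon)^{p-1})$, respectively.*

**Remark 4.1** The lower bound in Corollary 4.2 is attained without uncertainty. So, under (H), uncertainty in the objectives does not change the worst-case order. In contrast, Example 3.1 shows that a disk of uncertainty in one constraint can make $N(\varepsilon)$ infinite.

**Remark 4.2** Under the assumptions of Theorem 4.2, the set $\mathcal A_2$ for $K=\mathcal P$ gives at most $C2^M(nd\log d/\sqrt\varepsilon)^{p-1}$ feasible points that contain a $(1+\varepsilon)$-optimal solution of every nonnegatively weighted sum. Such sets are called portfolios in [12] and convex approximation sets in [13]. The bounds in those papers apply to more general objectives, but they depend on the objective values.

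## 5 Conclusions

The sum of squares dual of a robust vector SOS-convex problem cannot in general be replaced by one semidefinite program. For compact uncertainty sets and objectives that are globally nonnegative in every scenario, we have estimated the number of programs needed for a factor $1+\varepsilon$. For unconstrained problems and fixed $p$, the estimates are sharp in the dimension and the accuracy, and sharp in the degree up to a factor $(\log d)^{p-1}$. With constraints, the number is finite for all data exactly when the uncertainty sets of the constraints are polytopes.

Several questions remain. We do not know whether the factor $\log d$ is needed, or what the correct exponential rate in $M$ is. For nonlinear constraints over polytopes, Theorem 4.1 gives finiteness for each instance but no uniform bound. Finally, our upper bounds are existence results, and it would be useful to find the weights by solving a comparable number of semidefinite programs.

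## References

1. Ahmadi, A.A., Parrilo, P.A.: A complete characterization of the gap between convexity and SOS-convexity. SIAM J. Optim. **23**, 811–833 (2013)
2. Belousov, E.G., Klatte, D.: A Frank–Wolfe type theorem for convex polynomial programs. Comput. Optim. Appl. **22**, 37–48 (2002)
3. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press, Princeton (2009)
4. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
5. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, New York (1995)
6. Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Sib. Math. J. **16**, 852–853 (1975)
7. Chuong, T.D.: Linear matrix inequality conditions and duality for a class of robust multiobjective convex polynomial programs. SIAM J. Optim. **28**, 2466–2488 (2018)
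8. Compton, S., Lugosi, G., Mourtada, J., Qian, J., Zhivotovskiy, N.: Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142 (2026)
9. Daskalakis, C., Diakonikolas, I., Yannakakis, M.: How good is the Chord algorithm? arXiv:1309.7084 (2013)
10. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
11. Fulkerson, D.R.: Blocking and anti-blocking pairs of polyhedra. Math. Program. **1**, 168–194 (1971)
12. Gupta, S., Moondra, J., Singh, M.: Provably small portfolios for multiobjective optimization with application to subsidized facility location. arXiv:2510.20555 (2025)
13. Helfrich, S., Ruzika, S., Thielen, C.: Efficiently constructing convex approximation sets in multiobjective optimization problems. arXiv:2305.15166 (2023)
14. Helton, J.W., Nie, J.: Semidefinite representation of convex sets. Math. Program. **122**, 21–64 (2010)
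15. Jeyakumar, V., Li, G.: Strong duality in robust convex programming: complete characterizations. SIAM J. Optim. **20**, 3384–3407 (2010)
16. Jeyakumar, V., Li, G., Vicente-Pérez, J.: Robust SOS-convex polynomial optimization problems: exact SDP relaxations. Optim. Lett. **9**, 1–18 (2015)
17. Jiang, Y., Hong, Z., Yang, C.: Optimality and exact moment-SDP formulations for robust two-stage convex polynomial multiobjective optimization. arXiv:2610.39383 (2026)
18. Kaibel, V., Pashkovich, K.: Constructing extended formulations from reflection relations. In: Integer Programming and Combinatorial Optimization, LNCS 6655, pp. 287–300. Springer, Berlin (2011)
19. Klee, V.: Some characterizations of convex polyhedra. Acta Math. **102**, 79–107 (1959)
20. Lubin, M., Vielma, J.P., Zadik, I.: Mixed-integer convex representability. Math. Oper. Res. **47**, 720–749 (2022)
21. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
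22. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: Proceedings of the 41st IEEE Symposium on Foundations of Computer Science, pp. 86–92 (2000)
23. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
24. Sun, X., Tan, W., Teo, K.L.: Characterizing a class of robust vector polynomial optimization via sum of squares conditions. J. Optim. Theory Appl. **197**, 737–764 (2023)
25. Vavasis, S.A., Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. **74**, 79–120 (1996)
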